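# Relearning Deleted Tasks: Nearly Tight Memory–Adaptation Tradeoffs in Convex Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta learner sees $T$ tasks once, keeps $M$ bits, and later has $K$ gradient queries to adapt to a past task. We determine how well it can do on convex Lipschitz tasks over the unit ball of $\mathbb R^d$, relative to the best jointly trained model. Write $\mu=1+M/d$. For long streams in high dimension and with exact gradients, the minimax error is $(\mu K)^{-1/2}+K^{-3/2}$ up to logarithmic factors. Thus about $K^2$ stored vectors make $K$ adaptation steps as effective as $K^3$ steps from scratch. Further memory helps by at most logarithmic factors until it is proportional to $T$. If the returning task reveals its index, the term $K^{-3/2}$ disappears. If it does not and gradients are noisy, the error is of order $K^{-1/2}$, as if nothing had been stored. The upper bounds hold for every stream and dimension. The lower bounds cover all randomized learners.

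## 1. Introduction

Online meta learning updates a meta model along a stream of tasks so that it adapts quickly to each of them. Follow the meta leader (Finn et al., 2019) stores every task. Acar, Zhu and Saligrama (2021) delete past tasks and keep a few state vectors instead. Their method, MOML, has $O(\sqrt T)$ regret on arriving convex tasks.

They also report a Long-Term Task Metric (LTM), which adapts the final state to each past task and averages the results. This metric measures what deletion costs, but their regret bounds do not cover it. We ask for the best LTM that given budgets of memory and adaptation allow.

Table 1 gives the answer for convex Lipschitz tasks. For comparison, learning a task from scratch has error of order $K^{-1/2}$ in high dimension (Nemirovski & Yudin, 1983).

*Table 1. Minimax LTM regret up to logarithmic factors, with $\mu=1+M/d$. The lower bounds need the conditions on $T$ and $d$ in Corollary 1.*

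| Returning task | Exact gradients | Noisy gradients |
|---|---|---|
| Index hidden | $(\mu K)^{-1/2}+K^{-3/2}$ | $K^{-1/2}$ |
| Index revealed | $(\mu K)^{-1/2}$ | $(\mu K)^{-1/2}$ |

**Contributions.**

- We give a one-pass method that assigns a model to every task. On average these models compete with joint training, and they can be covered by $\tilde O(h^{-2})$ balls of radius $h$ at every relevant scale.
- We give an adaptation rule that uses this structure to search among $K^2$ checkpoints with only $K$ queries.
- We prove nearly matching lower bounds for arbitrary $M$-bit states. They hold even when all tasks share a minimizer.

**Related Work.** Regret bounds in online meta learning concern arriving tasks (Finn et al., 2019; Khodak et al., 2019; Acar et al., 2021). Evaluating a continual learner by how fast it recovers old tasks was advocated by He et al. (2019) and recently by Inamdar et al. (2026). The distinction between known and unknown task identity is standard (van de Ven & Tolias, 2019).

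The closest theory concerns retention without re-adaptation. Knoblauch et al. (2020) argue that optimal continual learning needs perfect memory. Chen, Papadimitriou and Peng (2022) prove that a one-pass PAC learner needs memory linear in the number of tasks. In our setting, a small adaptation budget gives vanishing error with a number of stored vectors independent of $T$. The need for linear memory returns below error $K^{-3/2}$.

When the index is revealed, storing the models of an online learner that switches $m$ times gives error $O(m^{-1/2})$ without adaptation (Chen et al., 2020). We show that the gains from memory and from adaptation multiply. Memory–query tradeoffs in convex optimization (Marsden et al., 2022; Menart et al., 2026) restrict working memory on a single function, which is a different resource.

## 2. Method

### 2.1. Problem Setting

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The learner knows the positive integers $d,T,K,M$.

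**Assumption 1** *(Convex tasks) The tasks $f^1,\dots,f^T:\mathbb R^d\to\mathbb R$ are convex, 1-Lipschitz and fixed in advance. Each comes with a fixed choice of subgradient $\nabla f^t$.*

**Assumption 2** *(Bounded memory) In round $t$ the learner has full access to $f^t$ and unlimited computation. Only a state $S^t\in\{0,1\}^M$ survives the round. A random seed is available at no cost.*

**Assumption 3** *(Bounded adaptation) When task $t$ returns, the learner starts from $S^T$, makes $K$ adaptive queries in $\mathbb B$, and outputs $\hat\theta^t\in\mathbb B$. A query at $q$ returns $f^t(q)$ and $\nabla f^t(q)$.*

An *indexed* learner is also told $t$ when the task returns. A *blind* learner is not, as in the LTM protocol. We study the LTM regret

$$
\frac1T\sum_{t=1}^T E\, f^t(\hat\theta^t)-\min_{\theta\in\mathbb B}\frac1T\sum_{t=1}^T f^t(\theta).
$$

Perfect recall achieves zero without adaptation. Acar et al. treat the adaptation map as given and assume that the adapted loss is convex. Here the task loss is convex and the learner designs the adaptation.

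The oracle is exact unless stated otherwise. A *noisy* oracle uses fresh randomness to return unbiased estimates of the value and of a subgradient. The latter has second moment at most 1.

### 2.2. Algorithms

Fix a number $m\ge1$ of checkpoints, and set

$$
L=\lceil\log_2(2mK)\rceil,\qquad r=180L/\sqrt m,\qquad \tau=\min\{1/(8T),\,2^{-L}\}.
$$

Let $[x]$ round each coordinate of $x$ toward zero to a multiple of $\tau/\sqrt d$. Rounding preserves $\mathbb B$ and moves a point by at most $\tau$.

**Algorithm 1** Store

**Input:** $\alpha=2^{-L-1}T$, $w=c_1=\dots=c_L=0$, $Q=0$, an empty list $W$.

**for** $t=1,\dots,T$ **do**

1. With $\bar c=\frac1L\sum_l c_l$, set $x^t=\arg\min_{x\in\mathbb B} f^t(x)+\frac\alpha2\|x-(2w-\bar c)\|^2$.
2. Set $w=[(x^t+\bar c)/2]$.
3. For each $l$ with $\|w-c_l\|>2^{-l}$, reset $c_l=w$ and add $4^{-l}$ to $Q$.
4. If $Q\ge6L$, end the epoch: double $\alpha$, and set $w$, all $c_l$ and $Q$ to zero.
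5. If $W$ is empty or its last point is farther than $r$ from $x^t$, append $[x^t]$ with time stamp $t$.

**end for**

After $L$ epochs have ended, steps 1–4 are replaced by $x^t=0$. In the *projection variant*, step 1 instead projects $2w-\bar c$ onto $\arg\min_{\mathbb B}f^t$.

**Algorithm 2** Recall

**Input:** $W,r,\varepsilon$ and an oracle for $f$. Every $a\in W$ starts alive, with $y_a=a$ and $b_a=r^2$.

**repeat** $K$ times, or until no checkpoint is alive

1. Query the mean $q$ of the alive $y_a$, and let $g=\nabla f(q)$.
2. For each alive $a$, set $s_a=(\langle g,y_a-q\rangle+\varepsilon)_+$. Then update $y_a\leftarrow\Pi_{\mathbb B}(y_a-s_ag)$ and $b_a\leftarrow b_a-s_a^2$.
3. Remove every $a$ with $b_a<0$.

**Output** the query with the smallest value.

**Intuition.** Like MOML, Algorithm 1 takes one proximal step per task. The center of the step is pushed away from anchors $c_l$ that trail the iterate at $L$ scales. Movement at any scale then earns negative regret, which pays for slowing down.

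Algorithm 2 runs a relaxation method (Motzkin & Schoenberg, 1954) from every checkpoint. All copies share one gradient, as in MetaGrad (van Erven & Koolen, 2016). A query either makes progress on the checkpoints as a whole, or is violated by more than $2h$ at one of them. The second case removes a ball of radius $h$, so it occurs $\tilde O(h^{-2})$ times. The first occurs $\tilde O(r^2/\varepsilon^2+h/\varepsilon)$ times. Taking $h\approx K^{-1/2}$ gives the exponent $3/2$.

### 2.3. Analysis

Below, $c$ and $C$ are absolute positive constants, $\mu=1+M/d$, and $\Lambda=\log_2(2dKMT)$.

**Theorem 1** *Algorithm 1 stores at most $m+L+2$ vectors and uses $O\big((m+L)\,d\,(L+\log(2dT))\big)$ bits in total. On every stream, Algorithm 2 with a suitable $\varepsilon$ gives LTM regret*

$$
O\Big(L^2\Big(\frac1{\sqrt{mK}}+\frac1{K^{3/2}}\Big)\Big)\ \text{ when blind},\qquad O\Big(\frac L{\sqrt{mK}}\Big)\ \text{ when indexed}.
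$$

*If the tasks share a minimizer in $\mathbb B$, the projection variant satisfies the same bounds on $f^t(\hat\theta^t)-\min_{\mathbb B}f^t$ for every $t$.*

**Theorem 2** *Let $d\ge CK^3\Lambda$, and fix a blind learner.*

*(a) If $T\ge C(M+K)$, its LTM regret is at least $cK^{-3/2}$ on some stream with a shared minimizer.*

*(b) If $T\ge CK^3M$, there is a stream with a shared minimizer, in which every task is a maximum of $O(K)$ affine functions, such that $E f^t(\hat\theta^t)-\min_{\mathbb B}f^t\ge cK^{-3/2}$ for some $t$.*

**Theorem 3** *Let $T\ge C\mu$ and $d\ge C\mu K^2\Lambda^2$. Every learner, indexed or blind, has LTM regret at least $c/\sqrt{\mu K\log(2\mu)}$ on some stream with a shared minimizer.*

**Corollary 1** *Table 1 gives the minimax LTM regret up to factors polynomial in $\Lambda$. The first row holds when $T\ge C(M+K)$ and $d\ge CK^4\Lambda^2$. The second holds when $T\ge C\mu$ and $d\ge C\mu K^2\Lambda^2$.*

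The tasks in Theorems 2(a) and 3 are too large to store. For Theorem 2(a) some such feature is necessary, since stochastic gradient descent on $s$ stored random tasks has average error $O(s^{-1/2})$. Theorem 2(b) shows that the floor remains for the worst task even when a large replay buffer fits in memory.

## 3. Conclusion

On convex Lipschitz tasks with exact gradients, stored vectors and adaptation steps multiply. For a blind learner the gain stops at about $K^2$ vectors. In the regime of Theorem 3, a constant number of vectors of logarithmic precision improves on learning from scratch by only logarithmic factors in the worst case. Our results are worst-case statements. They leave open the logarithmic gaps, low dimensions, and the rates for smooth or nonconvex tasks.

## A. Proof

### A.1. Upper Bound

We derive Theorem 1 from two lemmas, which we prove afterwards.

**Lemma 1** *Algorithm 1 has the following properties.*

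*(i) For every $\theta\in\mathbb B$, $\sum_t\big(f^t(x^t)-f^t(\theta)\big)\le2^{-L}T$.*

*(ii) For every $h\ge12\cdot2^{-L}$, the rounds split into at most $1+(90L/h)^2$ intervals, on each of which the points $x^t$ have diameter at most $h$.*

*If the tasks share a minimizer, the projection variant satisfies (ii), and every $x^t$ minimizes $f^t$ over $\mathbb B$.*

**Lemma 2** *Let $h\ge r$. Suppose every subset of $W$ with pairwise distances above $h$ has at most $P$ points, and*

$$
K>P+8\Big(\frac{r^2}{\varepsilon^2}+\frac h\varepsilon\Big)\ln(2|W|).
$$

*Then the output of Algorithm 2 has value at most $f(x)+\varepsilon$ for every $x\in\mathbb B$ within distance $r$ of $W$.*

**Proof of Theorem 1.** We have $\tau\le r/4$ and $r/2\ge12\cdot2^{-L}$. Consecutive checkpoints come from points $x^t$ that are more than $r/2$ apart. Lemma 1(ii) at scale $r/2$ therefore gives $|W|\le m+1$. Each stored vector takes $O(d(L+\log(2dT)))$ bits, which dominates the counters and time stamps.

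For $h\ge r$, checkpoints more than $h$ apart come from points more than $h/2$ apart. So we may take $P=1+(180L/h)^2$.

Assume $K\ge4$, since otherwise the bounds are trivial. A blind learner uses

$$
h=\max\{r,\,360L/\sqrt K\},\qquad \varepsilon=100L\big(r/\sqrt K+h/K\big).
$$

Then $P\le K/2$ and $\ln(2|W|)\le2L$, so Lemma 2 applies. An indexed learner passes to Algorithm 2 only the last checkpoint with time stamp at most $t$. It uses $h=r$, $P=1$ and $\varepsilon=100r/\sqrt K$.

In both cases $x^t$ is within $r$ of a checkpoint in use, so $f^t(\hat\theta^t)\le f^t(x^t)+\varepsilon$. Lemma 1 and $2^{-L}\le1/(mK)$ finish the proof. □

**Proof of Lemma 1.** Fix $\theta\in\mathbb B$. For the current anchors, define

$$
\Psi(w)=\|w-\theta\|^2+\frac1L\sum_l\|w-c_l\|^2 .
$$

Let $w$ be the iterate at the start of round $t$, and let $\tilde w=(x^t+\bar c)/2$. Then $2w-\bar c-x^t=2(w-\tilde w)$ and $x^t-\theta=(\tilde w-\theta)+(\tilde w-\bar c)$. Optimality in step 1 gives

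$$
f^t(x^t)-f^t(\theta)\le2\alpha\langle w-\tilde w,\,x^t-\theta\rangle\le\alpha\big(\Psi(w)-\Psi(\tilde w)\big), \tag{1}
$$

where we use $2\langle w-\tilde w,\tilde w-z\rangle\le\|w-z\|^2-\|\tilde w-z\|^2$ for $z=\theta,c_1,\dots,c_L$.

An epoch starts with $\Psi\le1$. The function $\Psi$ is 8-Lipschitz on $\mathbb B$, so rounding raises it by at most $8\tau T\le1$ in total. Resetting $c_l$ lowers it by at least $4^{-l}/L$. Summing Eq. 1, the regret of an epoch with current counter $Q$ is at most

$$
\alpha(2-Q/L). \tag{2}
$$

If no epoch ends, this is at most $2\alpha=2^{-L}T$. Otherwise, each finished epoch contributes at most $-4\alpha$. An unfinished epoch after it has parameter $2\alpha$ and contributes at most $4\alpha$. If $L$ epochs end, the last has $\alpha=T/4$, and it pays for the remaining rounds, which cost at most 1 each. This proves (i).

In the projection variant, take $\theta$ to be a shared minimizer. The inner product in Eq. 1 is then nonnegative, and the same summation gives $Q\le2L$. So the first epoch never ends, and every $x^t$ is a minimizer.

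For (ii), one interval suffices when $h\ge2$. Otherwise choose $l\le L$ with $12\cdot2^{-l}\le h<24\cdot2^{-l}$. Call a round *active* if it ends an epoch or resets one of $c_1,\dots,c_l$. Each such reset adds at least $4^{-l}$ to $Q$. Hence there are at most $L(6L4^l+1)\le7L^24^l$ active rounds.

Take as intervals the single active rounds and the maximal runs of other rounds. Their number is at most $1+14L^24^l\le1+(90L/h)^2$.

A run after the last epoch has $x^t=0$. In any other run, $c_1,\dots,c_l$ are fixed. Every round starts with $\|w-c_i\|\le2^{-i}$ for all $i$, so $\|c_i-c_l\|\le2\cdot2^{-l}$ for $i>l$. Since $c_l$ is not reset, $\|\tilde w-c_l\|\le2^{-l}+\tau\le2\cdot2^{-l}$. Thus $x^t=2\tilde w-\bar c$ stays within $6\cdot2^{-l}\le h/2$ of the fixed point

$$
2c_l-\frac1L\Big(\sum_{i\le l}c_i+(L-l)c_l\Big).\qquad\square
$$

**Proof of Lemma 2.** Let $\|x-a^*\|\le r$ with $a^*\in W$, and suppose that every query has $f(q)>f(x)+\varepsilon$. Convexity gives $\langle g,q-x\rangle>\varepsilon$. Hence $\langle g,y_a-x\rangle\ge s_a$ whenever $s_a>0$, and each update lowers $\|y_a-x\|^2$ by at least $s_a^2$. So $a^*$ is never removed and all $K$ queries are made.

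In each step, all alive iterates undergo the same map. It is a unit gradient step on the convex 1-smooth function $\frac12(\langle g,\cdot-q\rangle+\varepsilon)_+^2$, followed by a projection. This map is nonexpansive. For alive checkpoints we therefore have

$$
|s_a-s_{a'}|\le\|y_a-y_{a'}\|\le\|a-a'\|.
$$

Call a step *tall* if $s_a>2h$ for some alive $a$. Every alive $a'$ within $h$ of this $a$ then has $s_{a'}>r$ and is removed. So the checkpoints that witness different tall steps are more than $h$ apart, and there are at most $P$ tall steps.

For the other steps, consider the potential $\Phi=\sum_{a\text{ alive}}(r^2+b_a)$. It starts at $2|W|r^2$ and never falls below $r^2$. Each step lowers it by at least $\sum_a\min\{s_a^2,r^2\}$.

Since $q$ is the mean of the alive iterates, the mean of $s_a$ is at least $\varepsilon$. There are two cases.

- If the mean of $s_a\mathbf 1\{s_a\le r\}$ is at least $\varepsilon/2$, then the mean of $\min\{s_a^2,r^2\}$ is at least $\varepsilon^2/4$.
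- Otherwise, as $s_a\le2h$, a fraction at least $\varepsilon/(4h)$ of the alive checkpoints has $s_a>r$.

Each term of $\Phi$ is at most $2r^2$. So $\Phi$ loses at least a fraction $\min\{\varepsilon^2/(8r^2),\varepsilon/(8h)\}$ of its value. This can happen at most $8(r^2/\varepsilon^2+h/\varepsilon)\ln(2|W|)$ times, which contradicts the assumption on $K$. □

### A.2. Tools for the Lower Bounds

We draw a random stream of nonnegative tasks. Call it *valid* if all tasks vanish at a common point of $\mathbb B$. For every deterministic learner, we bound below the expectation of its loss times the indicator of validity. Averaging over the seed then gives a fixed valid stream for every randomized learner.

Each task is a maximum of affine pieces, including the zero function. The oracle returns the first maximizing piece in the order in which the pieces are listed.

A *sign vector* in $\mathbb R^p$ is uniform on $\{\pm p^{-1/2}\}^p$. For independent sign vectors $u_i$ and a fixed unit vector $g$, Hoeffding's inequality gives

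$$
\Pr\Big(\Big\langle\sum_i\beta_iu_i,\,g\Big\rangle\ge s\Big)\le\exp\Big(-\frac{ps^2}{2\sum_i\beta_i^2}\Big). \tag{3}
$$

The next lemma iterates the usual information argument for the one-way index problem (see Kremer et al., 1999, for that problem).

Let $X=(X_1,\dots,X_{n+1})$ have independent, finitely valued components, and let $0\le j_1\le\dots\le j_R\le n$. In round $i$, an $M$-bit learner receives $X_{\le j_i}$ and a list of $N$ *candidates* for $X_{>j_i}$. Under the *planted* law, the true suffix occupies a uniformly random position. The other candidates, called *decoys*, are fresh independent copies of the suffix. Under the *null* law, all $N$ candidates are fresh copies.

**Lemma 3** *The planted and null laws of $(X,S^R)$ are within total variation distance $R\sqrt{M/N}$. Under the null law, $X_{n+1}$ is independent of $(X_{\le n},S^R)$.*

**Proof.** The second claim is immediate. For the first, let hybrid $i$ use null lists in the first $i$ rounds and planted lists afterwards.

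Compare hybrids $i-1$ and $i$, conditioning on $(X_{\le j_i},S^{i-1})$. This pair has the same law in both, and it is independent of $X_{>j_i}$. In both hybrids, the list $Y_1,\dots,Y_N$ of round $i$ is then i.i.d. In hybrid $i-1$ the true suffix is $Y_I$ for an independent uniform $I$. In hybrid $i$ it is independent of the list.

By convexity of the KL divergence and independence of the $Y_a$, the divergence between the two laws of $(X_{>j_i},S^i)$ is at most

$$
\frac1N\sum_a I(Y_a;S^i)\le\frac{M\ln2}N .
$$

Pinsker's inequality bounds their distance by $\sqrt{M/N}$. Later rounds apply the same Markov kernel to $(X,S^i)$ in both hybrids. Summing over $i$ proves the lemma. □

### A.3. The Floor for Blind Learners

**Proof of Theorem 2.** Set

$$
n=16(K+1),\qquad \rho=\frac1{2\sqrt n},\qquad \gamma=\frac\rho{4(n+1)}=\Theta(K^{-3/2}).
$$

Draw independent sign vectors $u_1,\dots,u_n,v_1,\dots,v_{K+1}$ in $\mathbb R^d$. Let $X_i=u_i$ for $i\le n$, and let $X_{n+1}=(v_k)_k$. With the convention $\langle u_0,\theta\rangle=\rho$, define the pieces

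$$
\text{link } i:\ \tfrac12\big(\langle u_{i-1},\theta\rangle-\langle u_i,\theta\rangle-\gamma\big),\qquad
\text{end } k:\ \tfrac12\big(\langle u_n,\theta\rangle-\langle v_k,\theta\rangle-\gamma\big),
$$

for $1\le i\le n$ and $1\le k\le K+1$. Let $H$ be the maximum of zero, the links and the ends, in this order.

*The stream for (a).* Split the rounds into $n$ consecutive phases whose sizes differ by at most one. Each round of phase $j$ discloses $u_1,\dots,u_{j-1}$ and a planted list of $N=10^4T^2M$ candidates. Its task is the maximum of:

- zero;
- the true links $1,\dots,j-1$;
- for each candidate in turn, the links $j+1,\dots,n$ and all ends, formed from that candidate's vectors.

So the task consists of $H$ without link $j$, together with decoy pieces. It is 1-Lipschitz and is determined by what the round discloses. The distance in Lemma 3 is at most $0.01$.

*Validity.* Let $\theta^*=\rho(\sum_iu_i+\sum_kv_k)$. By Eq. 3, a union bound and $d\ge CK^3\Lambda$, the following holds with probability at least $0.99$. Every true vector $a$ has $|\langle a,\theta^*\rangle-\rho|\le\gamma/2$, and every decoy vector $a$ has $|\langle a,\theta^*\rangle|\le\gamma/2$. All pieces are then nonpositive at $\theta^*$. Also $\|\theta^*\|^2\le2n\rho(\rho+\gamma/2)\le1$.

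*A reference run.* Run the adaptation from $S^T$ with the oracle of $H$, and call the output $\hat\theta$. The learner is blind, so this run depends only on $(X,S^T)$. If $H(\hat\theta)\le\gamma/2$, summing along the chain gives

$$
\langle v_k,\hat\theta\rangle\ge\rho-2\gamma(n+1)=\rho/2\quad\text{for all }k.
$$

Fix a sequence of $K$ piece labels, and answer the queries with those pieces. The sequence omits some end $k$. Under the null law, the resulting output is independent of $v_k$. A union bound over label sequences shows that the null probability of $H(\hat\theta)\le\gamma/2$ is at most

$$
(n+K+2)^Ke^{-d\rho^2/8}\le0.01 .
$$

By Lemma 3, the planted probability is at most $0.02$.

*The actual run.* Draw $t$ uniformly, and let $j$ be its phase. The reference run has $K+1$ points, counting its output. Each phase has probability at most $2/n$, and $t$ is independent of the run. So link $j$ is the first maximizer of $H$ at one of these points with probability at most $2(K+1)/n=1/8$.

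Let $D_t$ denote the decoys of round $t$. The variables $X,D_1,\dots,D_T$ are independent, so

$$
\sum_tI(D_t;X,S^T)=\sum_tI(D_t;S^T\mid X)\le M\ln2 .
$$

By Pinsker's and Jensen's inequalities, resampling $D_t$ changes the law of $(t,X,S^T,D_t)$ by at most $\sqrt{M/T}\le0.1$. After resampling, Eq. 3 shows that with probability at least $0.99$, every decoy vector has inner product at most $\gamma/4$ in absolute value with all $K+1$ points. Hence, with probability at least $0.89$, all actual decoy pieces are negative at these points.

If link $j$ is never the first maximizer and the decoy pieces are negative, then $f^t$ and $H$ give the same answers throughout. In that case $\hat\theta^t=\hat\theta$ and $f^t(\hat\theta^t)=H(\hat\theta)$. The failure probabilities sum to less than $1/2$. With probability at least $1/2$, the stream is therefore valid and $f^t(\hat\theta^t)>\gamma/2$. This proves (a).

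*The stream for (b).* Use one list of $N=\lfloor T/n\rfloor$ candidates per phase, and present each candidate as a separate task. That task consists of zero, the true links $1,\dots,j-1$ and the candidate's own pieces. Pad the stream with zero tasks.

Reading a list one entry at a time is a special case of receiving it at once. So Lemma 3 applies with $R=n$, and its distance is at most $0.01$ when $T\ge CK^3M$. The arguments for validity and for the reference run are unchanged.

The task of the true candidate in phase $j$ is exactly $H$ without link $j$. For uniform $j$, with probability at least $1/2$, the stream is valid and the loss on this task exceeds $\gamma/2$. This proves (b). □

### A.4. The Tradeoff Between Memory and Adaptation

We split the coordinates into blocks so that each query exposes only one block. In a block, a task asks for a point in the convex hull of $N$ candidates for the shared minimizer. The learner cannot locate the true candidate. It must therefore locate the hull, which moves in every phase.

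**Construction.** For a large constant $C_1$, set

$$
n=\lceil1024\mu\rceil,\qquad B=\lceil C_1K\ln(2n)\rceil,\qquad p=\lfloor d/B\rfloor,
$$

$$
\beta=\frac1{8\sqrt n},\qquad\delta=\frac\beta{200},\qquad N=10^4B^2T^2M .
$$

With $C$ large enough in Theorem 3, we have $pB\ge d/2$, and $p\delta^2$ exceeds any prescribed constant multiple of $K\Lambda$. Split the rounds into $n$ phases as before.

Take $B$ disjoint blocks of $p$ coordinates, and perform the following construction independently in each. We suppress the block index.

Draw sign vectors $u_1,\dots,u_n,v$ in $\mathbb R^p$, and put

$$
\pi_j=\beta\sum_{i\le j}u_i,\qquad z_j^*=\pi_n-\pi_j+v/8 .
$$

A round $t$ of phase $j$ discloses $u_1,\dots,u_j$ and a planted list for $(u_{j+1},\dots,u_n,v)$. Each candidate defines a vector $z$ by the formula for $z_j^*$. Let $Z_t$ be the convex hull of $0$ and the decoy vectors $z$.

Fix a $\delta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\delta)^p$. For $g\in\mathcal N$, let $\kappa(g)$ be the maximum of $\langle g,\pi_j+z\rangle$ over all candidates, rounded up to a multiple of $\delta$. For block $k$, define $\phi_k(x)=\max_{g\in\mathcal N}(\langle g,x\rangle-\kappa(g))$. The task is

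$$
f^t(\theta)=B^{-1/2}\max\Big\{0,\ \max_k\phi_k\big(\sqrt B\,\theta_k\big)\Big\}.
$$

It is convex and 1-Lipschitz. All tasks vanish at the point $\theta^*$ whose blocks are $(\pi_n+v/8)/\sqrt B$.

Write $x_{t,k}=\sqrt B\,\hat\theta^t_k$. Say that task $t$ is *solved* if $f^t(\hat\theta^t)\le\delta/\sqrt B$. Say that $x\in\mathbb R^p$ *fits* $(t,k)$ if, in block $k$ and for the phase $j$ of $t$,

$$
\operatorname{dist}(x,\pi_j+Z_t)\le\beta/2\quad\text{and}\quad|\langle z,u_j\rangle|\le\delta\ \text{ for all }z\in Z_t .
$$

**Lemma 4** *With probability at least $7/8$, the stream is valid and, for every solved task $t$, the point $x_{t,k}$ fits $(t,k)$ for at least $B-K$ blocks $k$.*

**Lemma 5** *Fix one round $t_j$ from each phase. With probability at least $7/8$, fewer than $nB/4$ pairs $(t_j,k)$ are fitted by $x_{t_j,k}$.*

**Proof of Theorem 3.** We have $B\ge2K$. By the two lemmas, with probability at least $3/4$ the stream is valid and at least half of $t_1,\dots,t_n$ are unsolved. Average over the choice of the $t_j$. Each phase has at least $T/(2n)$ rounds, so the expected average loss, restricted to valid streams, is at least

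$$
\frac3{16}\cdot\frac\delta{\sqrt B}\ge\frac c{\sqrt{\mu K\log(2\mu)}} .\qquad\square
$$

**Proof of Lemma 4.** We first show that the following hold simultaneously for all blocks and rounds, with probability at least $7/8$.

1. The vectors $\pi_j$, $\pi_n+v/8$ and all candidate vectors $z$ have norm at most 1.
2. The quantities $|\langle\pi_j,v\rangle|$ and $|\langle\pi_n-\pi_j,v\rangle|$ are at most $\delta$. So are $|\langle z,v\rangle|$ and $|\langle z,u_j\rangle|$ for every decoy $z$.
3. If no oracle answer for task $t$ comes from block $k$, then $\langle v,x_{t,k}\rangle\le\delta\|x_{t,k}\|$.

Each vector in item 1 is a combination of sign vectors whose squared coefficients sum to at most $1/32$. Applying Eq. 3 on a $1/2$-net of size $5^p$, its norm exceeds 1 with probability at most $5^pe^{-4p}$. Each bound in item 2 fails with probability at most $2e^{-16p\delta^2}$. By a union bound, items 1 and 2 hold with probability at least $0.99$.

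For item 3, fix $k$ and condition on all other blocks. For each $t$ and each sequence $\sigma\in(\{0,\dots,B\}\setminus\{k\})^K$, simulate the adaptation as follows. Answer query $i$ with the first maximizing piece of block $\sigma_i$, where block $0$ denotes the zero piece.

The simulated output depends only on $S^T$ and the other blocks. Under the null law for block $k$, it is therefore independent of $v$. If the actual run never uses block $k$, it equals one of these simulations. By Lemma 3, Eq. 3 and a union bound, item 3 fails with probability at most

$$
B\Big(T B^Ke^{-p\delta^2/2}+T\sqrt{M/N}\Big)\le0.02 .
$$

Now assume items 1–3. Item 1 gives $\theta^*\in\mathbb B$, so the stream is valid. Let $t$ be solved, let $k$ be one of the at least $B-K$ blocks that supplied no answer, and write $x=x_{t,k}$.

Let $D$ be the distance from $x$ to the convex hull of the points $\pi_j+z$. This hull has diameter at most 2. If $D>0$, choose $g\in\mathcal N$ within $\delta$ of the unit vector that points from the projection of $x$ to $x$. Then

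$$
\delta\ge\phi_k(x)\ge(1-\delta)D-3\delta,
$$

so $D\le5\delta$. We can thus write

$$
x=\pi_j+\lambda z_j^*+(1-\lambda)y+e,
$$

where $\lambda\in[0,1]$, $y$ is a convex combination of decoys, and $\|e\|\le5\delta$. In particular $\|x\|\le3$. Items 2 and 3 give

$$
\lambda/8-7\delta\le\langle v,x\rangle\le3\delta,
$$

so $\lambda\le80\delta$. Therefore $\operatorname{dist}(x,\pi_j+Z_t)\le85\delta\le\beta/2$. Together with item 2, this shows that $x$ fits $(t,k)$. □

**Proof of Lemma 5.** First fix a point $x$, and condition on all decoys and on $u_1,\dots,u_{j-1}$. Let $y_0$ be the projection of $x-\pi_{j-1}$ onto $Z_{t_j}$, and let $a=x-\pi_{j-1}-y_0$. The vector $a$ does not depend on $u_j$.

If $x$ fits, then $x-\pi_{j-1}=\beta u_j+y+e$ with $y\in Z_{t_j}$ and $\|e\|\le\beta/2$. Hence $\|a\|\le3\beta/2$, and

$$
\langle a,u_j\rangle\ge\beta-2\delta-\beta/2\ge3\beta/8 .
$$

By Eq. 3, this has conditional probability at most $e^{-p/32}$.

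Blocks are independent, and fitting $(t_j,k)$ depends only on the decoys and on $u_1,\dots,u_j$ of block $k$. Revealing the $u_j$ in order, a fixed array of outputs fits at least $nB/4$ pairs with probability at most $2^{nB}e^{-pnB/128}$.

It remains to count the arrays that the learner can output. We always have $|\kappa(g)|\le\sqrt n$. So every oracle answer is a piece from a fixed set of size at most

$$
1+B(3/\delta)^p(2\sqrt n/\delta+1)\le e^{C_0p\ln(2n)},
$$

where $C_0$ is absolute and we use $p\ge\ln B$. The outputs on $t_1,\dots,t_n$ are determined by $S^T$ and $nK$ such pieces. The failure probability is thus at most

$$
2^M\cdot e^{C_0nKp\ln(2n)}\cdot2^{nB}\cdot e^{-pnB/128}.
$$

Each of the first three factors is at most $e^{pnB/512}$. For the first we use $pnB\ge512\mu d$, for the second we take $C_1\ge512C_0$, and for the third we use $p\ge512$. The product is at most $e^{-pnB/512}\le1/8$. □

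### A.5. The Minimax Rates

**Proof of Corollary 1.** *Upper bounds.* Projected stochastic subgradient descent from the origin has error $O(K^{-1/2})$ with either oracle. This gives the noisy blind entry. It also gives every other entry when $\mu=O(\Lambda^2)$.

For larger $\mu$, apply Theorem 1 with $m=\lfloor c\mu/\Lambda\rfloor$, which fits in $M$ bits. With a noisy oracle and a known index, replace Algorithm 2 by projected stochastic subgradient descent from the checkpoint of task $t$. With step size $r/\sqrt K$, its averaged iterate has expected loss at most $f^t(x^t)+r/\sqrt K$.

*Lower bounds.* An exact oracle is also a noisy oracle, so Theorem 3 gives both indexed entries. For the exact blind entry, use Theorem 3 when $\mu\le K^2$, and Theorem 2(a) otherwise.

For the noisy blind entry, let $\nu=1/(2K)$ and scale each task by $\sqrt\nu$. With probability $\nu$, let the oracle return the exact answer divided by $\nu$. Otherwise let it return zero. This oracle is unbiased, and its subgradient has second moment at most 1.

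With probability at least $1/2$, independently of the stream, all $K$ answers are zero. On this event the learner acts as a blind learner that makes no queries. By Theorem 2(a) with $K=1$, such a learner has regret at least $c$ on some unscaled stream with a shared minimizer. Excess losses on that stream are nonnegative, so the regret on the scaled stream is at least $c\sqrt\nu/2=\Omega(K^{-1/2})$. □
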